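# The Adversarial Bayes Classifier Can Be Uncomputable in Three Dimensions but Not in Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Awasthi, Frank and Mohri proved by compactness that an adversarial Bayes classifier exists. We determine how far their theorem can be made constructive. We consider $\ell_\infty$ perturbations and densities that are constant on finitely many rational polytopes, for which the ordinary Bayes classifier is trivial to compute. In every dimension $d\ge3$ we construct one such distribution for which no algorithm can approximate the set of adversarial Bayes classifiers, even in their predictions on clean data. This happens although the optimal risk is rational and the optimal classifier is unique up to degeneracy. The result is sharp in two ways. In dimension at most two, some finite union of polygons with algebraic vertices is always optimal. In every dimension, the oracles that solve our example, namely those of PA degree, solve all the others too. We also show that attainability of a given robust accuracy is decidable exactly when $d\le2$.

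## 1 Introduction

The adversarial risk of a classifier is the probability that a data point can be moved by at most $\epsilon$ so that it receives the wrong label. A minimizer is called an *adversarial Bayes classifier*. Unlike the ordinary Bayes classifier, it cannot be found by optimizing at each point separately, so even its existence needs proof.

Awasthi, Frank and Mohri (2021) gave such a proof for every norm on $\mathbb R^d$, assuming that one class has a density. They also showed that a minimizer can be extracted from any minimizing sequence. One of their motivations was algorithmic: standard learning methods imitate the Bayes classifier, and robust methods might imitate its adversarial counterpart. Their argument, however, passes to a subsequence that it does not identify.

Can the classifier they obtain be computed? To isolate the effect of the adversary, we ask this for piecewise constant densities on finitely many rational polytopes. Such a distribution has a finite description, and its ordinary Bayes classifier is a union of polytopes that can be read off from that description.

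For $\ell_\infty$ perturbations, we show that the answer changes between dimensions two and three. In the plane, some optimal classifier again has a finite description. In three dimensions, finitely many polytopes can force every optimal classifier to record the output of every halting Turing machine with binary output. The existence theorem therefore has no effective version, and the convergence of minimizing sequences has no computable rate.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the results and derives the lower bounds from one key lemma. Appendices A–C prove that lemma. Appendices D and E prove the matching positive results.

## 2 Related Work

The existence theory was developed further by Pydi and Jog (2021), Bungert, García Trillos and Murray (2023), Frank and Niles-Weed (2023), and García Trillos, Jacobs and Kim (2023). These papers treat other attack models, singular distributions, Borel minimizers and regularity. They do not address computability.

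Optimal classifiers can be calculated for finitely supported and certain Gaussian distributions (Bhagoji, Cullina and Mittal, 2019). Frank (2024a) introduced uniqueness up to degeneracy and a procedure for finding the equivalence classes of optimal classifiers in one dimension. Frank (2024b) lists a general method in higher dimensions as an open problem. By our Theorem 1, no algorithm can produce a representative in dimension three, even when there is only one class.

The closest negative results are those of Gourdeau, Lechner and Urner (2024), who separate robust PAC learning from its computable version. They work on the domain $\mathbb N$, restrict the hypothesis class, and build the undecidable problem into the perturbation sets. Bastounis, Hansen and Vlačić (2021) prove limits on computing stable neural networks. Degwekar, Nakkiran and Vaikuntanathan (2019) rule out efficient robust classifiers in growing dimension. Here the dimension and distribution are fixed, the data are exact, the perturbation set is a cube, and all classifiers are allowed. In form, our result resembles the computable differential equation with no computable solution of Pour-El and Richards (1979).

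We borrow several techniques. Writing a pairwise energy as a cut between subgraphs of functions follows Ishikawa (2003). Finite automata define self-affine functions (Culik and Karhumäki, 1994), and Hilbert's tenth problem reduces to questions about weighted automata (Salomaa and Soittola, 1978). Dube (1993) and Jolivet and Kari (2014) prove undecidability for self-affine sets. Carrying each signal with its negation is the dual-rail device of monotone circuits. Pullan (1995) proves a finiteness result related to our Lemma 9 for continuous linear programs, which are convex.

## 3 Problem Setup

Points of $\mathbb R^d$ are measured in the $\ell_\infty$ norm, and $\epsilon>0$ is rational. The measures $\mathbb P_1$ and $\mathbb P_0$ describe the positive and negative data, and $\mathbb P=\mathbb P_0+\mathbb P_1$ is a probability measure. A classifier is the Lebesgue measurable set $A$ on which the prediction is positive. Let $A^\epsilon$ be the union of the closed $\epsilon$-balls centered in $A$. The adversarial risk and its infimum are
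$$R^\epsilon(A)=\mathbb P_0(A^\epsilon)+\mathbb P_1((A^C)^\epsilon),\qquad R^\epsilon_*=\inf_A R^\epsilon(A).$$

**Definition 1.** A distribution is *polyhedral* if the density of each $\mathbb P_i$ is a finite sum of positive rational multiples of indicators of bounded rational polytopes.

A labeled point is *safe* if its whole closed $\epsilon$-ball receives its label. The risk is the mass of the unsafe points. Safe points with opposite labels are more than $2\epsilon$ apart. The following converse holds.

**Lemma 1.** *Let $X,Y$ be sets at distance at least $2\epsilon$, with open $\epsilon$-neighborhoods $U,V$. If $U\subset A\subset V^C$, then Lebesgue-almost every positive point in $X$ and negative point in $Y$ is safe.*

*Proof.* The exceptions lie in the sets $\{x:\operatorname{dist}(x,S)=\epsilon\}$ for $S=A^C$ and $S=A$. Such a set is closed, and each of its points is on the boundary of an open cube disjoint from it. It has no density points, so it is null. ∎

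This is the density argument of Awasthi et al. (2021, Lemma 4). It also shows that $A^\epsilon$ is always Lebesgue measurable. For a polyhedral distribution, Lemma 1 lets us replace any classifier by an open one without increasing the risk. The choice of $\sigma$-algebra thus does not affect $R^\epsilon_*$, and Theorem 1 of that paper provides a minimizer.

**Definition 2.** An algorithm, possibly with an oracle, *locates* the adversarial Bayes classifier if, given a rational $\delta>0$, it outputs a finite union $B$ of rational boxes such that $\mathbb P(A\triangle B)\le\delta$ for some adversarial Bayes classifier $A$.

This is a weak requirement. The algorithm may be tailored to the distribution, only clean data are tested, and $A$ may depend on $\delta$.

Let $K_+$ and $K_-$ be the sets of indices of Turing machines that halt on empty input with output $1$ and $0$, respectively. An oracle has *PA degree* if it computes a set containing $K_+$ and disjoint from $K_-$. We use three classical facts (see Jockusch and Soare, 1972):

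- No computable oracle has PA degree.
- An oracle of PA degree computes a path through every infinite computable tree with computably bounded branching.
- Some oracles of PA degree do not compute the halting problem.

## 4 Main Results

**Theorem 1.** *For every $d\ge3$ and rational $\epsilon>0$, there is a polyhedral distribution on $\mathbb R^d$ with disjoint class supports and rational $R_*^\epsilon$ such that:*

1. *Every oracle that locates the adversarial Bayes classifier has PA degree. In particular, no algorithm locates it.*
2. *No adversarial Bayes classifier agrees almost everywhere with a semialgebraic set.*
3. *All adversarial Bayes classifiers have the same safe data points, up to a set of probability zero.*

Part 2 excludes every finite ReLU network, even with arbitrary real weights.

Part 3 shows that the difficulty does not come from competing optima. When $\mathbb P$ has a density and $\mathbb P_0(A^\epsilon)$ is the same for all minimizers, the minimizer is unique up to degeneracy (Frank, 2024a, Theorem 3.4). The hinge loss is then adversarially consistent (Frank, 2024b, Theorem 2). Both conclusions hold in our example.

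The next two theorems show that neither the dimension nor the degree in Theorem 1 can be improved.

**Theorem 2.** *If $d\le2$, every polyhedral distribution has an adversarial Bayes classifier that is a finite union of polygons, or intervals, with algebraic vertices.*

**Theorem 3.** *For every polyhedral distribution in any dimension, every oracle of PA degree locates the adversarial Bayes classifier, using the same $A$ for all $\delta$. Without an oracle, one can compute from the distribution and a rational $\omega>0$ a finite union of rational boxes with risk at most $R_*^\epsilon+\omega$.*

So nearly optimal risk is always achievable. What cannot be computed is how small the excess risk must be before the classifier resembles an optimal one.

**Corollary 1.** *For every polyhedral distribution and $\delta>0$, there is a rational $\omega(\delta)>0$ such that every $B$ with $R^\epsilon(B)\le R_*^\epsilon+\omega(\delta)$ satisfies $\mathbb P(A\triangle B)\le\delta$ for some adversarial Bayes classifier $A$. For the distribution of Theorem 1, no such function $\omega$ is computable.*

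Without an adversary one can take $\omega$ linear in $\delta$, since the conditional class probability takes finitely many values.

**Corollary 2.** *Fix $d$ and $\epsilon$. Given a polyhedral distribution and a rational $r$, whether some classifier has adversarial risk at most $r$ is decidable if $d\le2$ and undecidable if $d\ge3$.*

### 4.1 Proof Strategy

The lower bounds follow from one encoding result.

**Lemma 2.** *Let $d\ge3$. From programs enumerating sets $S_+,S_-\subset\mathbb N$, one can compute a polyhedral distribution with disjoint class supports, a rational $r$, and a sequence of rational boxes $B_n$ of positive probability whose centers converge monotonically along a line. They have the following properties.*

1. *$R_*^\epsilon\ge r$, with equality if and only if $S_+\cap S_-=\emptyset$.*
2. *If $S_+\cap S_-=\emptyset$, every adversarial Bayes classifier contains $B_n$ for $n\in S_+$ and is disjoint from $B_n$ for $n\in S_-$. All these classifiers have the same safe data points, up to probability zero.*

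We prove it in three steps.

1. Place small clusters of data about $2\epsilon$ apart. The risk then becomes an energy of finitely many monotone functions of one variable (Appendix A).
2. Encode $S_\pm$ in the signs of the solution of a finite system of linear functional equations (Appendix B).
3. Build an energy whose zeros solve that system, and let the signs constrain one further monotone function (Appendix C).

### 4.2 Formal Proof of Theorem 1 and the Corollaries

*Proof of Theorem 1.* Apply Lemma 2 with $S_\pm=K_\pm$. This gives part 3 and $R_*^\epsilon=r$.

Suppose that an oracle locates the classifier. Given $n$, request a set $B$ at accuracy $\mathbb P(B_n)/3$, and accept $n$ if $\mathbb P(B\cap B_n)>\mathbb P(B_n)/2$. This procedure always halts. It accepts all of $K_+$ and rejects all of $K_-$, which proves part 1.

Suppose that a minimizer agrees almost everywhere with a semialgebraic set. The interior of the closure of that set is semialgebraic. It contains the center of $B_n$ for $n\in K_+$ and omits it for $n\in K_-$. Both index sets are infinite, so it meets a line in infinitely many components. This is impossible. ∎

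*Proof of Corollary 1.* Let $A_k$ be a minimizing sequence. Pass to a subsequence along which the closures of the two sets of safe points in $\operatorname{supp}\mathbb P$ converge in the Hausdorff sense, to possibly empty sets $X$ and $Y$. These are at distance at least $2\epsilon$, and $\mathbb P_1(X)+\mathbb P_0(Y)\ge1-R_*^\epsilon$.

With $U,V$ as in Lemma 1, each set $(A_k\cup U)\setminus V$ is optimal. Every point of $U$ is eventually in $A_k$, and every point of $V$ is eventually outside it. The distance from $A_k$ to this optimal set therefore tends to zero. As this holds along a subsequence of every minimizing sequence, $\omega(\delta)$ exists.

A computable $\omega$, combined with the last statement of Theorem 3, would locate the classifier. ∎

*Proof of Corollary 2.* For $d\ge3$, let $S_+=S_-$ be $\mathbb N$ if a given machine halts and empty otherwise. By Lemma 2, risk at most $r$ is attainable exactly when the machine does not halt. The case $d\le2$ is proved in Appendix D. ∎

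### 4.3 Proof Outline for Lemma 2

Adversarial risk is submodular, so the interactions it creates encourage functions to move together. This obstructs even addition. The natural penalty $(c-\lambda a-\lambda b)^2$ contains the term $+2\lambda^2ab$, which has the wrong sign.

We therefore carry negated copies $\bar a,\bar b$ of the inputs and use
$$(c-\lambda a-\lambda b)^2-2\lambda^2(a+\bar a)(b+\bar b).$$
Every cross term now has a nonpositive coefficient. The correction vanishes to second order at the intended solution. For small $\lambda$, the rest of the energy absorbs it.

The third dimension has two uses. It lets connections pass one another, and it lets us transfer a monotone function from one coordinate axis to another while rescaling its argument. This rescaling produces infinitely many scales from finitely many polytopes.

## 5 Conclusion

For polyhedral data and $\ell_\infty$ attacks, a computable adversarial Bayes classifier is guaranteed exactly in dimensions one and two. From dimension three on, the oracles that always suffice are exactly those of PA degree.

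Our construction uses the edges of the cube, and we do not know whether Theorem 1 holds for Euclidean attacks. Our planar argument gives no bound on the number of polygons. An effective bound would give an algorithm that finds them from the description of the distribution.

## References

- P. Awasthi, N. S. Frank, M. Mohri (2021). On the existence of the adversarial Bayes classifier (extended version). arXiv:2112.01694.
- A. Bastounis, A. C. Hansen, V. Vlačić (2021). The mathematics of adversarial attacks in AI. Preprint.
- A. N. Bhagoji, D. Cullina, P. Mittal (2019). Lower bounds on adversarial robustness from optimal transport. *NeurIPS*.
- L. Bungert, N. García Trillos, R. Murray (2023). The geometry of adversarial training in binary classification. arXiv:2111.13613.
- K. Culik II, J. Karhumäki (1994). Finite automata computing real functions. *SIAM J. Comput.* 23.
- A. Degwekar, P. Nakkiran, V. Vaikuntanathan (2019). Computational limitations in robust classification and win-win results. arXiv:1902.01086.
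- S. Dube (1993). Undecidable problems in fractal geometry. *Complex Systems* 7.
- N. S. Frank (2024a). A notion of uniqueness for the adversarial Bayes classifier. arXiv:2404.16956.
- N. S. Frank (2024b). Adversarial consistency and the uniqueness of the adversarial Bayes classifier. arXiv:2404.17358.
- N. S. Frank, J. Niles-Weed (2023). The adversarial consistency of surrogate risks for binary classification. *NeurIPS*.
- N. García Trillos, M. Jacobs, J. Kim (2023). On the existence of solutions to adversarial training in multiclass classification. arXiv:2305.00075.
- P. Gourdeau, T. Lechner, R. Urner (2024). On the computability of robust PAC learning. arXiv:2406.10161.
- A. J. Hoffman (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49.
- H. Ishikawa (2003). Exact optimization for Markov random fields with convex priors. *IEEE Trans. PAMI* 25.
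- C. G. Jockusch, R. I. Soare (1972). $\Pi^0_1$ classes and degrees of theories. *Trans. AMS* 173.
- T. Jolivet, J. Kari (2014). Undecidable properties of self-affine sets and multi-tape automata. arXiv:1401.0705.
- Yu. Matiyasevich (1970). Enumerable sets are Diophantine. *Soviet Math. Dokl.* 11.
- M. B. Pour-El, I. Richards (1979). A computable ordinary differential equation which possesses no computable solution. *Ann. Math. Logic* 17.
- M. C. Pullan (1995). Forms of optimal solutions for separated continuous linear programs. *SIAM J. Control Optim.* 33.
- M. S. Pydi, V. Jog (2021). The many faces of adversarial risk. *NeurIPS*.
- A. Salomaa, M. Soittola (1978). *Automata-Theoretic Aspects of Formal Power Series*. Springer.

## Appendix A. Adversarial Risk as an Energy of Monotone Functions

In Appendices A–C we work in $\mathbb R^3$ and choose $\epsilon$ ourselves. A final rescaling gives any prescribed rational radius. Norms of functions are $L^2$ norms, and piecewise affine functions have finitely many pieces.

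### A.1 Frames and Profiles

Take a finite subset of $\mathbb Z^3$ and give each vertex $p$ a sign $\sigma_p=\pm1$. An *edge* is any pair $e=(v,w)$ with $v$ positive, $w$ negative and $\|w-v\|_\infty=1$. We require that $\nu=w-v$ have exactly two nonzero coordinates. One is designated the *height axis* $i$ of $e$, and the other its *time axis* $j$.

This structure is a *frame* if every vertex is of one of two kinds.

- At a *plain* vertex, all edges have the same time axis, and no two have the same pair $(i,\nu_i)$.
- A *hinge* is a negative vertex with exactly two edges. They have the same pair $(i,\nu_i)$ and different time axes, and both have $\nu_j=-1$.

Two edges at a vertex *meet* there if together they use all three axes. For $\xi\in\mathbb R^3$, put
$$t_e(\xi)=\xi_j,\qquad s_e(\xi)=\nu_i(\xi_i-5v_i-5w_i).$$
At either endpoint $p$ of $e$,
$$\sigma_ps_e(\xi)=\sigma_p\nu_i(\xi_i-10p_i)-5.\tag{1}$$

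Each edge is given a rational open interval $I_e\subset(0,1)$ and a nondegenerate rational closed interval $J_e\subset[-1,1]$. A *profile* $f$ assigns to each edge a function $f_e:I_e\to J_e$. This function is nondecreasing if $\nu_j=-1$ and nonincreasing if $\nu_j=1$. We extend it monotonically to $\mathbb R$ with the values $\pm2$.

A point $\xi$ at an endpoint $p$ *passes* $e$ if
$$\sigma_p\big(f_e(t_e(\xi))-s_e(\xi)\big)>0,$$
and otherwise *fails* it. An edge is *idle* on a set if all points of the set pass it under every profile. By (1), an edge $e$ at $p$ with height axis $i$ is idle wherever either of the following holds:

- **(I1)** $|\xi_i-10p_i|\le1$. In this case $\sigma_ps_e\le-4$.
- **(I2)** Another edge $e'$ at $p$, with height axis $i$ and opposite $\nu_i$, has $|s_{e'}|\le1$. In this case $\sigma_ps_e\le-9$.

A *load* at $p$ consists of a rational polytope $Q$ and a rational density $\kappa>0$. We require each edge $e$ at $p$ either to be idle on $Q$ or to satisfy $(t_e,s_e)\in\overline{I_e}\times J_e$ throughout $Q$. The *value* of the load is $\kappa$ times the volume of the points of $Q$ that fail some edge at $p$.

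### A.2 The Distribution

Fix finitely many loads, with total value $L(f)$. Fix also an edge $o=(v_o,w_o)$ with $w_o$ plain. Add an *anchor*: a load of density $2$ on $10w_o+[0,1]^3$ at $w_o$. Its value is always zero by (I1).

Let $W_0$ be the box on which $t_o\in[0,1]$, $s_o\in J_o$, and the remaining coordinate is in $[0,1]$. Choose an integer $b$ such that $[-b,b]^3$ contains $W_0$ and all the loads, and set $\epsilon=3b$.

Translate each load at $p$ by $2\epsilon p$ and give it label $\sigma_p$. We call the result the *cluster* at $p$. Add positive mass $1$ uniformly on the *window* $\epsilon(v_o+w_o)+W_0$. Divide by the total mass $M$. The clusters and the window lie in disjoint cubes, so the class supports are disjoint.

Write $\xi'\preceq_e\xi$ if $s_e(\xi')\le s_e(\xi)$ and $\nu_jt_e(\xi')\le\nu_jt_e(\xi)$. For an edge $e=(v,w)$ and $\xi,\xi'\in[-b,b]^3$, checking each coordinate gives
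$$\|(2\epsilon w+\xi')-(2\epsilon v+\xi)\|_\infty\le2\epsilon\iff\xi'\preceq_e\xi.\tag{2}$$
In the same way,
$$\begin{aligned}\|\epsilon(v+w)+\xi'-(2\epsilon v+\xi)\|_\infty\le\epsilon&\iff\xi'\preceq_e\xi,\\ \|\epsilon(v+w)+\xi'-(2\epsilon w+\xi)\|_\infty\le\epsilon&\iff\xi\preceq_e\xi'.\end{aligned}\tag{3}$$
Clusters of opposite signs that are not joined by an edge are at distance at least $4\epsilon-2b>2\epsilon$.

**Lemma 3.** *We have $MR_*^\epsilon=1+\min_fL(f)$. For each adversarial Bayes classifier there is a minimizing profile such that, up to null sets, the safe data points are exactly the cluster points that pass all their edges.*

*Proof.* Given a classifier $A$ and an edge $e=(v,w)$, define
$$F_e(t)=\sup\{s_e(\xi):\xi\text{ is safe in the cluster at }v,\ \nu_jt\le\nu_jt_e(\xi)\},$$
with $\sup\emptyset=-\infty$. Safe points at $v$ satisfy $s_e\le F_e(t_e)$. By (2), safe points at $w$ satisfy $s_e\ge F_e(t_e)$.

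Truncate $F_e$ to $J_e$ to obtain a profile $f$. Both inequalities persist for $(t_e,s_e)$ in the interior of $I_e\times J_e$. Graphs of monotone functions are null, so almost every safe point of a load passes all its edges.

Every window point is within $2\epsilon$ of every anchor point. Hence the whole window or the whole anchor is unsafe, and
$$MR^\epsilon(A)\ge L(f)+1.$$
Equality forces the window to be unsafe and almost every passing point to be safe.

Conversely, given $f$, let $G_p$ be the interior of the set of points of $[-b,b]^3$ that pass all edges at $p$. Taking the interior removes only a null set. If $e=(v,w)$, $\xi\in G_v$ and $\xi'\preceq_e\xi$, then
$$s_e(\xi')\le s_e(\xi)<f_e(t_e(\xi))\le f_e(t_e(\xi')),$$
so $\xi'\notin G_w$. By (2), the classifier $\bigcup_{\sigma_v=1}(2\epsilon v+G_v)^\epsilon$ makes every $G_p$ safe. Its risk is at most $(L(f)+1)/M$.

Applying both bounds to an adversarial Bayes classifier proves the lemma. ∎

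### A.3 Available Energies

An *energy* is a function of the profile that equals a rational constant plus the total value of finitely many loads. Sums and positive rational multiples of energies are energies.

Let $\ell_e$ be the affine bijection $\overline{I_e}\to J_e$ with the monotonicity required of $f_e$. Put $u_e=f_e-\ell_e$ on $I_e$, and $u_e=0$ on the rest of $[0,1]$. For the two edges at a hinge, when $J_e=J_{e'}=J$, put
$$\varphi_e(s)=\frac{|\{t\in I_e:f_e(t)>s\}|}{|I_e|},\qquad D(e,e')=\int_J(\varphi_e-\varphi_{e'})^2\,ds.$$

**Lemma 4.** *Let $\chi_e(t,s)=\mathbf 1[s<f_e(t)]$. With rational data, the following are energies. In the loads that realize them, all edges other than those named are idle.*

1. *$\int_{I_e\times J_e}a\chi_e$ for any piecewise affine $a$. In particular, $\pm\|u_e\|^2$ and $\|u_e-h\|^2$ for piecewise affine $h$.*
2. *$\|u_e-\kappa u_{e'}\|^2$, if $\kappa>0$ and $e,e'$ meet at a plain vertex.*
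3. *$D(e,e')$.*

*Proof.* Up to a constant, $\int a\chi_e=\int a_+\chi_e+\int a_-(1-\chi_e)$. We realize the first term at the negative endpoint and the second at the positive endpoint. Let $k$ be the axis unused by $e$, and take a rational $\kappa>\sup|a|$. At the endpoint $p$, put density $\kappa$ on
$$\{\xi:(t_e,s_e)\in I_e\times J_e,\quad 0\le\xi_k-\xi_k^0\le a_\pm(t_e,s_e)/\kappa\}.$$
Up to a null set, this is a finite union of polytopes.

If $p$ is plain, take $\xi_k^0=10p_k$. The other edges are then idle by (I1) and (I2). If $p$ is a hinge, take $\xi_k^0=-2$. The other edge $e'$ then has $t_{e'}\le-1$, so $f_{e'}(t_{e'})=-2<s_{e'}$ and it is idle. The special cases in part 1 follow because $f_e(t)$ and $f_e(t)^2$ differ by constants from $\int\chi_e\,ds$ and $\int2s\chi_e\,ds$.

Now let $e,e'$ meet at $p$, and let $Q$ be a polytope on which both coordinate pairs lie in their rectangles. Any other edge at $p$ is idle by (I2). The unit load on $Q$ has value
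$$|Q|-\int_Q\chi_e\chi_{e'}\quad\text{if }\sigma_p=1,\qquad \int_Q(\chi_e+\chi_{e'}-\chi_e\chi_{e'})\quad\text{if }\sigma_p=-1.$$
The lengths of the axis-parallel sections of $Q$ are piecewise affine, so $\pm\int_Q\chi_e$ and $\pm\int_Q\chi_{e'}$ are covered by part 1. Hence $-\int_Q\chi_e\chi_{e'}$ is an energy.

Take $Q$ to be the full box. Up to a positive factor and terms from part 1, this gives the cross term in part 2 at a plain vertex, and the cross term in part 3 at a hinge. Finally, at a hinge with $I_e=(t_0,t_1)$, monotonicity gives
$$\varphi_e(s)^2=|I_e|^{-2}\int_{I_e}2(t_1-t)\chi_e(t,s)\,dt.$$
So the squares in $D$ are covered by part 1. ∎

The energy $D$ compares two graphs horizontally. The next lemma converts it into vertical control. Let $\tilde u_e$ be $u_e$ composed with the increasing affine bijection $(0,1)\to I_e$.

**Lemma 5.** *If $\tilde u_e=\tilde u_{e'}$, then $D(e,e')=0$. If $z$ vanishes at $0$ and $1$ and is $|J|/2$-Lipschitz, then every profile satisfies*
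$$\|\tilde u_{e'}-z\|^2\le6\big(\|\tilde u_e-z\|^2+D(e,e')\big).$$

*Proof.* After this change of variable, $\ell_e$ and $\ell_{e'}$ become the same affine function $\ell$, of slope $m=|J|\le2$. The first claim follows.

The function $F_*=\ell+z$ is a bijection $[0,1]\to J$ with slopes in $[m/2,3m/2]$. For a nondecreasing $F:(0,1)\to J$, let $\varphi(s)=|\{F>s\}|$, and define $\varphi_*$ from $F_*$ likewise. If $\Delta$ is the region between the two graphs, then
$$\|F-F_*\|^2=2\iint_\Delta|s-F_*(t)|,\qquad\|\varphi-\varphi_*\|^2=2\iint_\Delta|t-F_*^{-1}(s)|.$$
The ratio of the integrands lies in $[m/2,3m/2]$. Therefore
$$\|\tilde u_{e'}-z\|^2\le\tfrac{3m}2\|\varphi_{e'}-\varphi_*\|^2\le3mD+3m\|\varphi_e-\varphi_*\|^2\le6D+6\|\tilde u_e-z\|^2.\qquad∎$$

## Appendix B. Encoding Enumerable Sets by Functional Equations

Let $\mathcal L$ be the space of Lipschitz functions on $[0,1]$ that vanish at both ends. For a rational interval $I=(t_0,t_1)\subset(0,1)$, define $(T_Iz)(t)=z((t-t_0)/|I|)$ on $I$, and $0$ elsewhere.

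A *system* has finitely many unknowns $z_c\in\mathcal L$ and a parameter $\lambda>0$. Each unknown has one equation, of one of the forms
$$z_c=\lambda h,\qquad z_c=\lambda(z_a+z_b),\qquad z_c=\lambda T_Iz_a,\tag{4}$$
where $h\in\mathcal L$ is rational and piecewise affine. Below a computable threshold for $\lambda$, the right sides define a contraction in the Lipschitz norm. There is then a unique solution, and its Lipschitz constants are $O(\lambda)$.

**Lemma 6.** *From a program enumerating $S\subset\mathbb N$ and a rational open interval $I\subset(1/8,1)$, one can compute a system with a distinguished unknown $z$ having the following property. Whenever $\lambda$ is below the contraction threshold, the set $\{z>0\}$ lies in $\bigcup_{n\in S}8^{-n}I$ and meets each of these intervals.*

*Proof.* By the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich, 1970), one can compute an integer polynomial $\pi$ such that $n\in S$ exactly when $\pi(n,m_1,\dots,m_k)=0$ has a solution in $\mathbb N^k$. At integer points, $\psi=1-2\pi^2$ is positive exactly at the zeros of $\pi$.

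Consider the space of polynomials of degree at most $\deg\psi$. Let $\tau_0$ substitute $n+1$ for $n$, and let $\tau_a$ substitute $m_a+1$ for $m_a$. In the monomial basis, these operators have nonnegative integer matrices.

Put $I_a=(\frac a{k+1},\frac{a+1}{k+1})$ for $0\le a\le k$. Let $h$ be a tent function that is positive exactly on $I_0$. Define polynomial-valued functions $Y,Z$ on $[0,1]$ by
$$Y=\mu\Big(h\psi+\sum_{a=1}^kT_{I_a}\tau_aY\Big),\qquad Z=\mu\big(T_IY+T_{(0,1/8)}\tau_0Z\big).$$
For a suitable $q$, each scalar right side is $\mu$ times a sum of $2^q$ terms, allowing repetitions and zeros. Each term is a given function or an operator $T$ applied to an unknown. With $\mu=\lambda^{q+1}$, a complete binary tree of additions puts these equations in the form (4).

Let $z$ be the constant coefficient of $Z$. Iterating the equations gives
$$z=\sum_{n\ge0}\ \sum_{w}\mu^{n+l+2}\,\psi(n,\#w)\;T_{(0,1/8)}^{\,n}T_IT_{I_{w_1}}\cdots T_{I_{w_l}}h.$$
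Here $w=w_1\cdots w_l$ ranges over words in $\{1,\dots,k\}$, and $\#w$ is its vector of letter counts. The tents in this sum are positive on disjoint intervals, and those with index $n$ lie in $8^{-n}I$. Every vector in $\mathbb N^k$ occurs as some $\#w$. The claim follows. ∎

## Appendix C. Proof of Lemma 2

### C.1 Routing

Let $\Lambda=\{(x,y,2k)\in\mathbb Z^3:x\equiv y\equiv k\pmod2\}$. Make the points of $\Lambda$ positive and those of $\Lambda+(1,0,1)$ negative. By parity, the edge vectors $\nu$ are exactly
$$(\pm1,0,1),\qquad(0,\pm1,-1).$$
Give every edge time axis $3$, so that every vertex is plain. Set $I_e=(0,1)$, with $J_e=[0,1]$ for nondecreasing edges and $J_e=[-1,0]$ for nonincreasing edges.

Let $H$ be the graph whose *nodes* are these edges, two nodes being adjacent when they meet. The four edges at a vertex form a cycle in $H$, and the differences of the edge vectors generate $\Lambda$. Hence $H$ is connected.

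A *port* is a positive vertex at level $x_3=0$. Its two *port edges* have vectors $(\pm1,0,1)$.

**Lemma 7.** *Let $\Gamma$ be a finite graph of maximum degree three, with some disjoint ordered pairs of leaves. Then $H$ contains a subdivision of $\Gamma$ in which each pair becomes the edges $(1,0,1),(-1,0,1)$ of its own port. The ports are at least $10$ apart, and all other nodes used have both endpoints at levels $x_3\ge1$.*

*Proof.* Place both leaves of the $j$th pair at $(10j,0,0)$. Start their arcs with the segments to $(10j+1,1,2)$ and $(10j-1,-1,2)$. Complete a polygonal drawing of $\Gamma$ without crossings in the half-space $x_3\ge2$. Scale it by a large integer $N$.

The two initial segments at a port can be followed by disjoint paths in $H$. One alternates the steps $(1,0,1),(0,1,1)$, and the other alternates $(-1,0,1),(0,-1,1)$. Since $H$ is connected and periodic, every other piece of the drawing can be followed by a path in $H$ at a distance bounded independently of $N$.

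Cut each arc into three parts, beyond any initial segments. Follow the end parts at each vertex of $\Gamma$ by a connected subgraph of $H$. Follow each middle part by a path joining the two relevant subgraphs. For large $N$, the subgraphs are disjoint, the paths are disjoint, and each path touches only its own two subgraphs.

Shorten each path until it touches these only at its ends. In each subgraph, keep a minimal tree joining these ends and the port edge, if there is one. At most three nodes are joined, so the tree is a subdivided star, possibly with legs of length zero. This is the required subdivision. ∎

Such a subdivision can be found by exhaustive search.

### C.2 The Energy

Apply Lemma 6 to $S_+$ with $I=(2/3,1)$ and to $S_-$ with $I=(1/4,1/3)$. Call the distinguished unknowns $z_+$ and $z_-$. Take the union of the two systems, and add a second copy of it with every $h$ negated. Every unknown $z_a$ now has a partner $z_{\bar a}=-z_a$.

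We form a graph $\Gamma$. Each unknown gets a *wire*, which is a tree of maximum degree three with at least two vertices. One leaf is the output of its defining equation. A separate leaf serves as an input for each use of the unknown below. We name these leaves after their unknowns.

- For $z_c=\lambda(z_a+z_b)$, join the output $c$ and four inputs in the cycle $c,a,\bar b,\bar a,b$.
- For $z_c=\lambda T_Iz_a$, declare the input and output $(a,c)$ to be a pair.
- Attach a new leaf $o$ to an input on the wire of $-z_-$. Declare $(o,c_+)$ to be a pair, where $c_+$ is an input on the wire of $z_+$.

Embed $\Gamma$ by Lemma 7. Our frame consists of the endpoints of the nodes used, together with the extra vertices described below. The energy $E$ is the sum of the following terms.

**Wires and sources.** Include $\|u_e-u_{e'}\|^2$ for consecutive nodes of each subdivided wire. For an equation $z_c=\lambda h$, include $\|u_c-\lambda h\|^2$.

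**Addition.** Start from
$$\|u_c-\lambda u_a-\lambda u_b\|^2-2\lambda^2\langle u_a+u_{\bar a},u_b+u_{\bar b}\rangle.\tag{5}$$
The term $\langle u_a,u_b\rangle$ cancels. The remaining cross terms have the form $-2\kappa\langle u_x,u_y\rangle$, one for each side $xy$ of the cycle, with $\kappa\in\{\lambda,\lambda^2\}$. If that side is subdivided as $x=x_0,\dots,x_m=y$, replace its cross term by
$$\kappa\Big(m\sum_{i=1}^m\|u_{x_i}-u_{x_{i-1}}\|^2-\|u_x\|^2-\|u_y\|^2\Big).$$
The result is an energy by Lemma 4. By Cauchy–Schwarz it is at least (5), with equality exactly when the functions interpolate linearly along each side.

**Rescaling.** At the port $v$ of an equation $z_c=\lambda T_Iz_a$, add the positive vertex $v'=v+(1,0,-1)$ and the negative vertices
$$w=v+(0,1,-1),\qquad w'=v+(0,-1,-1),\qquad w''=v+(0,0,-2).$$
These lie at negative levels, and the ports are far apart. They therefore create exactly five edges.

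| edge | $\nu$ | height axis | time axis | $I_e$ | $J_e$ |
|---|---|---|---|---|---|
| $e_1=(v,w)$ | $(0,1,-1)$ | 2 | 3 | $(0,1)$ | $[0,1]$ |
| $e_2=(v',w)$ | $(-1,1,0)$ | 2 | 1 | $(0,1)$ | $[0,1]$ |
| $e_3=(v',w'')$ | $(-1,0,-1)$ | 3 | 1 | $(0,1)$ | $[0,1]$ |
| $e_4=(v',w')$ | $(-1,-1,0)$ | 2 | 1 | $(0,1)$ | $\overline I$ |
| $e_5=(v,w')$ | $(0,-1,-1)$ | 2 | 3 | $I$ | $\overline I$ |

The vertices $w,w'$ are hinges, and $v,v',w''$ are plain. Include the energy
$$\begin{aligned}&\|u_{e_1}-u_a\|^2+D(e_1,e_2)+\|u_{e_3}-u_{e_2}\|^2\\&\qquad+\|u_{e_4}-u_{e_3}\|^2+D(e_4,e_5)+\|u_c-\lambda u_{e_5}\|^2.\end{aligned}\tag{6}$$

**Output.** The edge $o=(v_o,w_o)$ has vector $(1,0,1)$, so $f_o:(0,1)\to[-1,0]$ is nonincreasing. Add the negative vertex $v_o+(0,1,-1)$. Its only edge $e_+$ meets both $c_+$ and $o$ at $v_o$. Give $e_+$ the axes and intervals of Section C.1, and append it to the wire of $z_+$.

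The neighbor $e_-$ of $o$ in the subdivision meets $o$ at $w_o$. Extend the wire of $-z_-$ up to $e_-$. The edge $o$ belongs to no wire. Include
$$Z_+=\int_0^1(u_{e_+})_+\big(-\tfrac t4-f_o\big)_+\,dt,\qquad Z_-=\int_0^{1/3}(-u_{e_-})_+\,(f_o+3t)_+\,dt.$$

To realize these terms, place unit loads on the following polytopes, with all coordinates restricted to their rectangles:
$$Q_+=\{s_{e_+}\ge\ell_{e_+}(t),\ s_o\le-t/4\}\ \text{ at }v_o,$$
$$Q_-=\{t\le1/3,\ s_{e_-}\le\ell_{e_-}(t),\ s_o\ge-3t\}\ \text{ at }w_o.$$
Then $Z_\pm$ is the volume of the points of $Q_\pm$ that pass $e_\pm$ and fail $o$. This equals the value of the load minus the volume that fails $e_\pm$. The subtracted term is covered by Lemma 4(1) for the edge $e_\pm$. Thus $Z_\pm$ are energies, and $o$ is idle on every load other than $Q_\pm$.

### C.3 The Zeros of the Energy

We assign a *target* to each function $u_e$, $e\ne o$, that occurs in $E$.

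- On a wire, the target is the corresponding unknown.
- Along a side of an addition cycle, it is the linear interpolation of the targets at the ends.
- In (6), it is $z_a$ on $e_1,\dots,e_4$ and $T_Iz_a$ on $e_5$.

Each target vanishes at the ends of $I_e$ and has Lipschitz constant $O(\lambda)$. For small $\lambda$, the targets therefore define valid profile functions, and Lemma 5 applies with $z=z_a$ at both hinges of (6).

**Lemma 8.** *One can compute a rational $\lambda>0$ such that $E\ge0$ for every profile. Equality holds exactly when all functions equal their targets almost everywhere and $Z_+=Z_-=0$.*

*Proof.* Let $E_0$ be the sum of the wire terms, the source terms, the terms (6), and the first terms in (5). Then
$$E=E_0+E_1+Z_++Z_--2\lambda^2\sum_{\text{additions}}\langle u_a+u_{\bar a},u_b+u_{\bar b}\rangle,\tag{7}$$
where $E_1\ge0$ is the total excess in the Cauchy–Schwarz inequalities.

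Let $d_e$ be $u_e$ minus its target, and let $\Delta$ be the largest $\|d_e\|$ on any wire. The frame does not depend on $\lambda$. Neither do the constants $C$ below, all of which are computable.

We claim that each output $c$ satisfies
$$\|d_c\|\le C(\sqrt{E_0}+\lambda\Delta).$$
For a source this is immediate. For an addition, use
$$d_c=(u_c-\lambda u_a-\lambda u_b)+\lambda(d_a+d_b).$$
For a rescaling, follow the first five terms of (6), applying Lemma 5 twice. This gives $\|d_{e_i}\|\le C(\|d_a\|+\sqrt{E_0})$ for $1\le i\le5$. The last term then gives $\|d_c\|\le\sqrt{E_0}+\lambda\|d_{e_5}\|$.

The wire terms carry this bound from each output to its whole wire, so $\Delta\le C(\sqrt{E_0}+\lambda\Delta)$. For small $\lambda$ it follows that $\Delta^2\le CE_0$.

Since $u_a+u_{\bar a}=d_a+d_{\bar a}$, the last term of (7) has absolute value at most $C\lambda^2E_0$. Decreasing $\lambda$ once more, we obtain
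$$E\ge\tfrac12E_0+E_1+Z_++Z_-.$$
If $E=0$, all four terms vanish, and the estimates above force every function to equal its target. Conversely, at the targets, (7) reduces to $Z_++Z_-$. ∎

### C.4 Completing the Proof

Apply Lemma 3 to the loads that realize $E$. Since $L-E$ is a computable rational constant, we have $R_*^\epsilon=r+(\min E)/M$ for a computable rational $r$.

By Lemma 8, $R_*^\epsilon\ge r$. Equality holds exactly when some nonincreasing $f_o:(0,1)\to[-1,0]$ satisfies
$$f_o(t)\ge-t/4\ \text{ a.e. on }\{z_+>0\},\qquad f_o(t)\le-3t\ \text{ a.e. on }\{z_->0\}.\tag{8}$$

If $n\in S_+\cap S_-$, then Lemma 6 and (8) give $t_-<t_+$ with
$$f_o(t_-)<-\tfrac34\,8^{-n}<-\tfrac14\,8^{-n}<f_o(t_+).$$
This contradicts monotonicity. If the sets are disjoint, define $f_o$ on $[8^{-n-1},8^{-n})$ to be $-8^{-n}$ for $n\in S_-$ and $-8^{-n-1}$ otherwise. This function is nonincreasing and satisfies (8). Part 1 of Lemma 2 follows.

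Now suppose that the sets are disjoint. Let $A$ be an adversarial Bayes classifier, with the profile given by Lemma 3. Define boxes in the window by
$$B_n=\epsilon(v_o+w_o)+\big\{\xi:\ 8^nt_o(\xi)\in[\tfrac13,\tfrac23],\ \ 8^ns_o(\xi)\in[-\tfrac34,-\tfrac14],\ \ \xi_2\in[0,1]\big\}.$$
They have positive probability, and their centers converge monotonically along a line.

If $n\in S_+$, then $z_+>0$ on a subinterval of $8^{-n}(2/3,1)$. By (8), a subset of $Q_+$ of positive volume passes all edges and has $t_o>\frac238^{-n}$ and $s_o>-\frac148^{-n}$. Some point of this subset is safe. By (3), its $\epsilon$-ball contains $B_n$, so $B_n\subset A$.

If $n\in S_-$, the same argument gives a safe negative point of $Q_-$ with $t_o<\frac138^{-n}$ and $s_o<-\frac348^{-n}$. By (3), $B_n\subset A^C$.

It remains to see that the safe data points do not depend on $A$. Every function in $E$ other than $f_o$ equals its target. The edge $o$ matters only on $Q_\pm$. There, by (8), almost every point that passes $e_\pm$ also passes $o$. So the passing points are determined up to null sets, and Lemma 3 finishes the proof for $d=3$.

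For $d>3$, take the product of every cluster, the window and every $B_n$ with $[0,1]^{d-3}$. Since $\epsilon\ge1$, the relations (2) and (3) are unchanged, and the same proof applies. ∎

## Appendix D. Proof of Theorem 2

### D.1 Optimal Monotone Paths

Vectors are compared coordinatewise. The function $\Phi$ below need not be convex or have rational coefficients.

**Lemma 9.** *Let $\Phi:\mathbb R\times\mathbb R^N\to\mathbb R$ be continuous and piecewise affine. Among nondecreasing functions $y:[t_0,t_1]\to\mathbb R^N$ with prescribed end values $y(t_0)\le y(t_1)$, the integral $\int\Phi(t,y(t))\,dt$ has a minimizer with finitely many affine pieces. Jumps are allowed.*

*Proof.* Define the length of the graph of $y$ as the supremum of the lengths of inscribed polygons. It is finite and lower semicontinuous under pointwise convergence. By Helly's selection theorem and dominated convergence, minimizers exist, and one of them has least length. Fix that minimizer.

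We show that $y$ is affine on an open interval immediately to the right of each point of $[t_0,t_1)$. The substitution $(t,y)\mapsto(-t,-y)$ gives the same statement on the left. Compactness then proves the lemma.

Translate so that the point is $0$ and $y(0+)=0$, and subtract $\Phi(0,0)$. Near the origin, $\Phi$ agrees with a positively homogeneous piecewise linear function. We consider only small $t>0$ and modifications of the graph inside $[0,t]\times[0,y(t)]$. We may therefore assume that $\Phi$ is homogeneous. Put $G(x)=\Phi(1,x)$ and
$$c(t)=\frac2{t^2}\int_0^t\Phi(s,y(s))\,ds,\qquad\gamma(t)=G(y(t)/t).$$
Then $tc'=2(\gamma-c)$ almost everywhere.

Replacing $y$ on $(0,t)$ by its chord gives cost $t^2\gamma(t)/2$. Hence $c\le\gamma$, and $c$ is nondecreasing. If $c(t)=\gamma(t)$ for some $t$, the chord is also optimal, and minimality of length forces $y$ to equal it. So it suffices to find such a $t$.

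*Step 1: $m=c(0+)$ is finite.* Let $K$ be a Lipschitz constant of $\Phi$. Replacing $y$ on $(0,t)$ by the constant $y(t)$ gives $c\le2\gamma+K$. This says that $(t(c+K))'\ge0$. Since $tc(t)\to0$ as $t\to0$, we get $c\ge-K$.

*Step 2: $c-m\le K_1(\gamma-m)^2$ for some constant $K_1$.* Cover the nonnegative orthant by finitely many closed polyhedra $\Pi$, contained in it, on which $G$ is affine. For each $\Pi$ and each set $J$ of coordinates, consider the system
$$x'\in\Pi,\qquad G(x')\le m+\rho,\qquad x'_j\le\rho\quad(j\in J).$$
The set of $\rho$ for which it is feasible is a projection of a polyhedron, hence closed. There are finitely many systems, so we can fix $\rho>0$ such that each one feasible at $\rho$ is also feasible at $0$.

Let $x=y(t)/t\in\Pi$ and $\delta=\gamma(t)-m$, and suppose that $\delta\le\rho$. Take $J=\{j:x_j\le\rho\}$. By the choice of $\rho$, the system
$$x'\in\Pi,\qquad G(x')\le m,\qquad x'_j\le x_j\quad(j\in J)$$
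is feasible. The point $x$ violates it by at most $\delta$.

Hoffman's theorem (1952) says that the distance to a nonempty set $\{x':Bx'\le\beta\}$ is at most a constant, depending only on $B$, times the largest violation. Only finitely many matrices occur here. So there is a solution $x^*$ with $\|x^*-x\|_\infty\le K_2\delta$.

Put $\theta=K_2\delta/\rho$ and suppose that $\theta<1$. For $j\in J$ we have $x_j^*\le x_j$, and for $j\notin J$ we have $x_j^*\le(1+\theta)x_j$. Thus $(1-\theta)x^*\le x$, and the path
$$(0,0)\ \longrightarrow\ (1-\theta)t\,(1,x^*)\ \longrightarrow\ t\,(1,x)$$
is monotone. It stays in the cone over $\{1\}\times\Pi$, where $\Phi(s,y)-ms$ is linear. That function is at most $0$ on the first segment and at most $\delta t$ on the second. The cost of the path is therefore at most $mt^2/2+\theta\delta t^2$, so
$$c-m\le2\theta\delta=2K_2\delta^2/\rho.$$
This proves Step 2 when $\delta$ is below a fixed positive threshold. Above the threshold, it follows from $c-m\le\delta$.

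*Step 3.* Suppose that $g=c-m$ is positive for all small $t$. Since $g(0+)=0$, Step 2 gives
$$tg'\ge2\big(\sqrt{g/K_1}-g\big)\ge\sqrt{g/K_1}$$
almost everywhere near $0$. Hence $(\sqrt g)'\ge1/(2t\sqrt{K_1})$. The right side is not integrable at $0$, which is a contradiction. So $c$ is constant on some interval $(0,t)$, and $\gamma=c$ almost everywhere there. ∎

### D.2 Main Argument

Let $d=2$ and rescale so that $2\epsilon=1$. Fix an adversarial Bayes classifier. For each of the finitely many cells $v+(0,1)^2$, $v\in\mathbb Z^2$, that meet the support, let $G_v^\pm\subset(0,1)^2$ be its safe points of each label, in local coordinates.

For $\nu=w-v$, the points $v+\xi$ and $w+\xi'$ are within distance $1$ exactly when
$$\|\nu\|_\infty\le1\quad\text{and}\quad\nu_i\xi_i'\le\nu_i\xi_i\ \ (i=1,2).\tag{9}$$
Let $C_v^\pm$ be the interior of the smallest closed axis-parallel rectangle containing $G_v^\pm$. It contains almost all of $G_v^\pm$. If $\nu$ has a zero coordinate, then (9) involves at most one coordinate of the points. Since it fails on $G_v^+\times G_w^-$, it then fails on $C_v^+\times C_w^-$ too.

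For each pair $e=(v,w)$ with $\nu\in\{\pm1\}^2$, the supremum construction of Lemma 3 gives a monotone function $f_e:(0,1)\to[-1,1]$. Its direction is determined by $\nu_1$, and
$$\nu_2\xi_2\le f_e(\xi_1)\ \text{ on }G_v^+,\qquad\nu_2\xi_2\ge f_e(\xi_1)\ \text{ on }G_w^-.$$

For any tuple $f$ with these directions of monotonicity, retain the points of the rectangles $C_v^\pm$ that strictly satisfy all the relevant inequalities. By (9), the retained positive set $X(f)$ and negative set $Y(f)$ are at distance at least $1$. By Lemma 1,
$$\mathbb P_1(X(f))+\mathbb P_0(Y(f))\le1-R_*^\epsilon,\tag{10}$$
and equality holds for the tuple just constructed.

Integrate first in $\xi_2$. The left side of (10) takes the form $-\int_0^1\Phi(t,f(t))\,dt$. Each data polygon, intersected with a rectangle, contributes its density times the length of an interval. Split $(0,1)$ at the local abscissas of the vertices of these intersections. On each resulting piece, the ends of every such interval are maxima or minima of finitely many affine functions of $(t,f(t))$. So $\Phi$ agrees there with a continuous piecewise affine function.

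Change signs so that all the $f_e$ are nondecreasing. Apply Lemma 9 on each piece, using the one-sided limits of $f$ as end values. This gives a piecewise affine monotone tuple that attains equality in (10). Its sets $X,Y$ are polygonal.

It remains to make the vertices algebraic. Fix a rational polygonal subdivision of the support on whose cells both densities are constant. Consider configurations of at most $k$ positive and $k$ negative triangles such that:

- each triangle lies in one cell;
- triangles with the same label have disjoint interiors;
- triangles with opposite labels are at distance at least $2\epsilon$.

These configurations form a semialgebraic set defined over $\mathbb Q$. Their total labeled mass is a semialgebraic function defined over $\mathbb Q$. It never exceeds $1-R_*^\epsilon$, and we have shown that it reaches this value for some $k$.

By the Tarski–Seidenberg theorem, the nonempty set of maximizers contains a point with real algebraic coordinates. Let $X$ be the union of its closed positive triangles. By Lemma 1, $X^\epsilon$ is an adversarial Bayes classifier of the required form.

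For $d=1$, the bounding intervals $C_v^\pm$ already give optimal sets $X,Y$, and the last argument applies to intervals. ∎

*Proof of Corollary 2 for $d\le2$.* Run two searches in parallel. The first uses Tarski's decision procedure to look, for $k=1,2,\dots$, for a configuration as above with mass at least $1-r$. It halts exactly when $R_*^\epsilon\le r$. The second approximates $R_*^\epsilon$ using Theorem 3 and halts when it certifies $R_*^\epsilon>r$. Exactly one search halts. ∎

## Appendix E. Proof of Theorem 3

Let $\Omega$ be a box with integer corners whose interior contains $(\operatorname{supp}\mathbb P)^\epsilon$. Let $\mathcal G_k$ be the finite family of unions of closed dyadic cubes of side $2^{-k}$ in $\Omega$. The risk of a member of $\mathcal G_k$ is a computable rational number. The constants $C$ below are computable from the distribution.

Suppose that $B$ is a union of closed $\epsilon$-balls inside a fixed bounded box. Each axis-parallel line meets $B$ in boundedly many intervals, because each interval has length at least $2\epsilon$. Thickening $B$ by $\delta\le1$ along one axis thus adds volume at most $C\delta$. The result is again a union of $\epsilon$-balls. Treating the axes in turn gives
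$$\operatorname{vol}(B^\delta\setminus B)\le C\delta.\tag{11}$$

Let $X$ be the closure of the safe positive points in $\operatorname{supp}\mathbb P$ for some minimizer. By Lemma 1, $A=X^\epsilon$ is optimal. It is a pseudo-certifiably robust minimizer in the sense of Awasthi et al. (2021).

Let $A_k\in\mathcal G_k$ be the union of the cubes that meet $A$. Then $A\subset A_k\subset A^{2^{-k}}$. Apply (11) to $A$ and to $A^\epsilon$, and use that the densities are bounded. This gives
$$R^\epsilon(A_k)\le R_*^\epsilon+C2^{-k},\qquad\operatorname{vol}(A_k\triangle A_{k+1})\le C2^{-k}.\tag{12}$$
Minimizing over $\mathcal G_k$ therefore proves the last statement of the theorem.

Now consider the tree of finite sequences $B_0,\dots,B_l$, with $B_k\in\mathcal G_k$, that satisfy
$$R^\epsilon(B_k)\le\min_{\mathcal G_k}R^\epsilon+C2^{-k},\qquad\operatorname{vol}(B_k\triangle B_{k+1})\le C2^{-k}.$$
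It is computable and has computably bounded branching. By (12) it is infinite. An oracle of PA degree computes a path $(B_k)$ through it. This path converges in volume, at rate $O(2^{-k})$, to a Borel set $B_\infty$.

Let $X'$ be the set of points of the support whose $\epsilon$-ball lies in $B_\infty$ up to a null set. Define $Y'$ in the same way from the complement of $B_\infty$. These sets are closed and at distance at least $2\epsilon$. A positive data point that is safe for infinitely many $B_k$ belongs to $X'$, and a negative one belongs to $Y'$. The reverse Fatou lemma gives
$$\mathbb P_1(X')+\mathbb P_0(Y')\ge1-R_*^\epsilon.$$

Let $U,V$ be the open $\epsilon$-neighborhoods of $X',Y'$. Each is a countable union of the open balls that define it, so $A'=(B_\infty\cup U)\setminus V$ differs from $B_\infty$ by a null set. By Lemma 1, $A'$ is an adversarial Bayes classifier. Finally, $\mathbb P(A'\triangle B_k)\le C2^{-k}$, so the oracle locates $A'$. ∎
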